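# A proof by hand that the Sylvester–Hadamard game matrix of order 16 does not have the largest boosting gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu refuted Conjecture 2 of Nie, Warmuth, Vishwanathan and Zhang for the Sylvester Hadamard matrix of order 16. The counterexample is a $15\times16$ sign matrix $U$ of game value 0 whose best six columns have value exactly $-3/7$, whereas six columns of the Sylvester game matrix reach $-1/3$. Wu's bound for $U$ rests on 8008 dual certificates checked by computer. We prove the same theorem, with the same matrix and constants, without a computer. A congruence modulo 4 shows that, on any six columns, some row of $U$ has five equal entries. Orthogonality then gives three inequalities between the sorted weights of the columns, and these yield $3/7$.

## 1 Introduction

In the game model of boosting [1], an algorithm that has run for $t$ rounds can mix at most $t$ columns of a game matrix. The *gap* at $t$ is the amount by which the best $t$ columns fall short of the value of the whole game. Conjecture 2 of Nie, Warmuth, Vishwanathan and Zhang [1] says that a Hadamard matrix without its first row has the largest gaps among sign matrices of its size with value 0.

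**Prior work.** Grønlund, Larsen and Mathiasen [3] disproved Conjecture 1 of [1], which concerns the asymptotic size of the gap. Wu [2] disproved Conjecture 2 for the Sylvester matrix of order 16 at $t=6$. That proof uses a dual certificate for each of the $\binom{16}{6}=8008$ sets of six columns, and its Lean version groups the certificates into 2222 entries. We know of no other proof. The theorem, the choice of $U$ from Sloane's library [4], and the two optimal weight vectors below are all Wu's.

We use two familiar consequences of orthogonality. One is Parseval's identity, which also underlies the lower bound in [1]. The other is the count behind the classical fact that Hadamard orders above 2 are multiples of 4. Our Lemma 2 is a form of a known phenomenon: two of the five classes of Hadamard matrices of order 16 contain no matrix with constant row sums (see [5, Remark 2.15]). We prove all the facts that we need.

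**Result.** We prove Wu's theorem in full (Theorem 1), with two short lemmas in place of the certificates. There is no linear programming, no enumeration of column sets and no appeal to a classification. The main new step is Lemma 3, which explains the constant $3/7$. Remark 2, which the proof does not need, deduces that every Hadamard matrix of order 16 with first row all $+1$ violates the conjecture at $t=4$ or at $t=6$.

## 2 Definitions and the conjecture

Let $\Delta^t$ be the set of probability vectors in $\mathbb R^t$. For a matrix $G$ with $t$ columns, the game with matrix $\left[\begin{smallmatrix}G\\-G\end{smallmatrix}\right]$ has value

$$\mathrm{val}_D(G)=-\min_{w\in\Delta^t}\|Gw\|_\infty .$$

We write $G_S$ for the sub-matrix on a set $S$ of columns, and $\max_{G_t}$ for the maximum over sub-matrices with $t$ columns. Rows and columns are numbered from 0.

A *Hadamard matrix* of order $n$ is an $n\times n$ matrix $K$ with entries $\pm1$ and $KK^\top=K^\top K=nI$. Deleting its row 0 gives $\hat K$. The *Sylvester matrix* of order $2^k$ has entries $(-1)^{\langle r,c\rangle}$, where the indices $r,c$ are read in binary as vectors of $\mathbb F_2^k$.

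**Conjecture 2 of [1]** (restated). *Let $H$ be the Hadamard matrix of order $n=2^k$. Every $(n-1)\times n$ matrix $U$ with entries $\pm1$ and $\mathrm{val}_D(U)=0$ satisfies*

$$\max_{\hat H_t}\mathrm{val}_D(\hat H_t)\le\max_{U_t}\mathrm{val}_D(U_t)\qquad(1\le t\le n).$$

As in [2], we take $H$ to be the Sylvester matrix.

**Two standard facts.** Let $K$ be a Hadamard matrix of order $n$.

- **(P)** $\|Kx\|_2^2=n\|x\|_2^2$ for every $x$, because $K^\top K=nI$.
- **(T)** Any three distinct rows $a,b,c$ of $K$ all agree in exactly $n/4$ positions, and the same holds for columns. Indeed, $(a+b)\cdot(a+c)=n$, and a position contributes 4 to this product if all three agree there and 0 otherwise.

## 3 The counterexample

Wu's matrix is $U=\hat K$, where $K$ is Had.16.3 of [4]. It has the block form

$$K=\begin{bmatrix}A&A\\B&-B\end{bmatrix},$$

with the following Hadamard matrices of order 8.

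```
       A             B
    ++++++++      ++++++++
    +-+-+-+-      +++-+---
    ++--++--      ++-+---+
    +--++--+      ++---++-
    ++++----      +-++-+--
    +-+--+-+      +-+---++
    ++----++      +--++-+-
    +--+-++-      +---++-+
```

Thus $K$ is a Hadamard matrix with row 0 all $+1$. Every row of $A$ and $B$ starts with $+$, and *their only common row is the all-ones row*.

**Theorem 1** (Wu [2]). *For the Sylvester matrix $H$ of order 16 and the $15\times16$ sign matrix $U$ above, we have $\mathrm{val}_D(U)=0$ and*

$$\max_{\hat H_6}\mathrm{val}_D(\hat H_6)\;\ge\;-\tfrac13\;>\;-\tfrac37\;=\;\max_{U_6}\mathrm{val}_D(U_6).$$

*Hence Conjecture 2 fails for the Sylvester matrix at $(n,t)=(16,6)$.*

The first two parts of the proof follow [2]. The third replaces the computation.

**The value of $U$.** The rows of $U$ are orthogonal to row 0 of $K$. So $Uw=0$ for uniform $w$, and $\mathrm{val}_D(U)=0$.

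**The Sylvester side.** If $r$ has $k$ binary ones, then row $r$ of $H$ has sum $1+(4-2k)+(-1)^k$ on the columns $\{0,1,2,4,8,15\}$. For $k=1,2,3,4$ this is $2,2,-2,-2$. Uniform weights on these columns therefore give sup norm $1/3$.

**The upper bound for $U$.** We first find one unbalanced row, and then show that one such row is enough.

**Lemma 2.** *For every set $S$ of six columns, some row of $U_S$ has at least five equal entries.*

*Proof.* Split the indicator vector of $S$ into halves $p,q\in\{0,1\}^8$. The vector of row sums of $K_S$ is

$$s=\begin{bmatrix}A(p+q)\\B(p-q)\end{bmatrix}.$$

We have $s_0=6$, so (P) gives $\sum_{r\ne0}s_r^2=96-36=15\cdot4$. Suppose that the lemma fails for $S$. Then $|s_r|\le2$ for all $r\neq0$, which forces $s_r=\pm2$ for all $r\ne0$.

Now $8\|p-q\|_2^2=\|B(p-q)\|_2^2=32$, so $p$ and $q$ differ in exactly four positions. Let $u\in\{0,1\}^8$ be the indicator of these positions. The entries of $p+q$ add up to 6, and those of $p-q$ add up to $s_8=\pm2$. Hence there are standard basis vectors $e_i,e_j$ with

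$$p+q=u+2e_i,\qquad p-q=\pm(u-2e_j).$$

All entries of $s$, $2Ae_i$ and $2Be_j$ are 2 modulo 4. So all entries of $Au$ and $Bu$ are multiples of 4.

Since $\|Au\|_2^2=32$ and $(Au)_0=4$, another entry of $Au$ is nonzero, and it must be $\pm4$. The corresponding row of $A$ is constant on the four positions of $u$. It has sum 0, so it equals $\pm(2u-\mathbf 1)$. By the same argument, $B$ has a row $\pm(2u-\mathbf 1)$. Both rows start with $+$, so $A$ and $B$ have a nonconstant common row, a contradiction. □

**Lemma 3.** *Let $K$ be any Hadamard matrix of order 16 with row 0 all $+1$, and let $S$ be a set of six columns. If some row of $\hat K_S$ has at least five equal entries, then $\|\hat K_Sw\|_\infty\ge3/7$ for every $w\in\Delta^6$.*

*Proof.* Label the columns of $K_S$ as $c_1,\dots,c_6$ so that their weights satisfy $w_1\le\dots\le w_6$. Negate rows of $K$ so that $c_6=\mathbf 1$. This affects neither row 0, nor the hypothesis, nor the norm.

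Let $N_r\subseteq\{1,\dots,5\}$ be the set of $j$ for which $c_j$ has $-1$ in row $r$, and let $w(N_r)$ be its total weight. Put $m=(1-\|\hat K_Sw\|_\infty)/2$. Entry $r$ of $K_Sw$ is $1-2w(N_r)$, so

$$m\le w(N_r)\le1-m\qquad(r\ne0).$$

We claim that

$$w_2+w_3\ge m,\qquad w_6\ge m,\qquad w_1+w_5\ge m.\tag{1}$$

By (T), the columns $c_4,c_5,c_6$ agree in three rows besides row 0. These rows have $N_r\subseteq\{1,2,3\}$. They cannot all have $N_r=\{1,2,3\}$, because three rows of $K$ would then agree in six positions, contrary to (T). So one of them has $|N_r|\le2$, and $m\le w(N_r)\le w_2+w_3$.

For the other two inequalities, take a row $\rho\ne0$ with at least five equal entries on $S$. If $|N_\rho|\le1$, then $m\le w(N_\rho)\le w_5\le w_6$, and both follow. Otherwise $N_\rho=\{1,\dots,5\}$, and $w_6=1-w(N_\rho)\ge m$. In this case we use the orthogonality of the columns:

$$0=(c_6-c_1)\cdot(c_1+\dots+c_6)=2\sum_{r:\;1\in N_r}\bigl(6-2|N_r|\bigr).$$

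The term for $\rho$ is negative, so another term is positive. Its row has $1\in N_r$ and $|N_r|\le2$. Thus $r\ne0$ and $m\le w(N_r)\le w_1+w_5$. This proves (1).

Finally, $w_4\ge(w_2+w_3)/2\ge m/2$. Therefore

$$1=(w_1+w_5)+(w_2+w_3)+w_4+w_6\ge\tfrac72\,m,$$

and $\|\hat K_Sw\|_\infty=1-2m\ge3/7$. □

The two lemmas give $\mathrm{val}_D(U_S)\le-3/7$ for every set $S$ of six columns. For equality we take Wu's choice $S=\{0,1,2,3,4,12\}$ and $w=(1,1,1,1,1,2)/7$. The two halves of $7K_Sw$ are

$$\begin{aligned}A\,(1,1,1,1,3,0,0,0)^\top&=(7,3,3,3,1,-3,-3,-3)^\top,\\ B\,(1,1,1,1,-1,0,0,0)^\top&=(3,1,3,1,3,1,-1,-3)^\top.\end{aligned}$$

The entry 7 belongs to the deleted row, so $\|U_Sw\|_\infty=3/7$. Theorem 1 is proved.

**Remark 1** (The Sylvester value is exact). For any six columns and any $w\in\Delta^6$, (P) gives

$$1+15\|\hat H_Sw\|_\infty^2\ge16\|w\|_2^2\ge16/6,$$

so $\|\hat H_Sw\|_\infty\ge1/3$. The first inequality of Theorem 1 is thus an equality, as [2] observed in floating point.

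**Remark 2** (Other Hadamard matrices). Wu leaves open whether another choice of the Hadamard matrix could satisfy the conjecture. Let $L$ be any Hadamard matrix of order 16 with row 0 all $+1$. We show that the conjecture, with $L$ in place of $H$, fails at $t=4$ or at $t=6$.

Suppose that it holds at $t=4$. Any four columns of the Sylvester game matrix $\hat H$ agree in some row: choose $r\ne0$ in $\mathbb F_2^4$ orthogonal to the differences between one column index and the other three. So every $\hat H_4$ has value $-1$. Taking $\hat H$ as the competitor, we find that every $\hat L_4$ has value $-1$ too. Uniform weights then show that any four distinct columns $a,b,c,d$ of $L$ agree in some row besides row 0. The number of rows in which they agree is

$$\tfrac18\sum_r(1+a_rb_r)(1+a_rc_r)(1+a_rd_r)=2+\tfrac18\,v\cdot d,$$

where $v$ is the entrywise product of $a,b,c$. Hence $v\cdot d\ge0$. Also $v$ is orthogonal to $a$, $b$ and $c$. So $v=L\lambda$ with $\lambda\ge0$. Row 0 gives $\sum_j\lambda_j=1$, and (P) gives $\sum_j\lambda_j^2=1$. Thus $v$ is a column of $L$.

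Negate rows so that one column is $\mathbf 1$. The columns now form a group under the entrywise product. This group is isomorphic to $\mathbb F_2^4$, and the rows are its 16 characters. So $\hat L$ equals $\hat H$ up to row signs and the order of rows and columns, and Theorem 1 gives failure at $t=6$. A closely related characterization of Sylvester matrices is [6, Theorem 11].

## 4 How to check the result

The proof consults the entries of $K$ in only three places.

1. $A$ and $B$ are Hadamard matrices. Here $A$ is the Sylvester matrix. In the nonconstant rows of $B$, the plus signs outside column 0 lie on the seven translates of $\{1,2,4\}$ modulo 7, and any two translates share exactly one point.
2. All rows of $A$ and $B$ start with $+$, and only the all-ones row occurs in both.
3. The two matrix–vector products that end the proof have the stated values.

In our copy of [2], the printed rows 6 and 15 of $U$ each lack one sign, and row 8 has one sign reversed. The other twelve rows are exactly as above. The misprints cause no ambiguity, since thirteen rows of a Hadamard matrix of order 16 determine the remaining rows $a,b,c$ up to order and sign. Indeed, a sign vector orthogonal to the thirteen has the form $\alpha a+\beta b+\gamma c$. By (T), applied after negating rows, $|\alpha\pm\beta\pm\gamma|=1$ for all four choices of signs, so two of the coefficients vanish. The order and signs of rows do not affect $\mathrm{val}_D$.

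## 5 Limits

- All results here concern order 16. We make no claim about larger orders.
- Remark 2 excludes a single Hadamard matrix, with first row all $+1$, that serves for every $t$. It does not exclude a choice of the matrix that depends on $t$.
- Unlike the proof in [2], this proof has not been formalized in a proof assistant.
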